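# Optimal Blind Padding for Private Sparse Histograms in the Two-Server Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many extra messages are needed to make the equality pattern of $n$ encrypted records $(\varepsilon,\delta)$-differentially private (DP). In the two-server histogram protocol of Bell et al. (CCS 2022), one server does this *blindly*: it duplicates records and inserts dummies without seeing the data. Bell et al. use $O(n^{2/3}\log(1/\delta)/\varepsilon)$ extra messages, and ask what overhead is necessary.

For $\varepsilon\le 1$, $\delta$ at most a small constant times $\varepsilon^2$, and $n\ge\log^4(1/\delta)/\varepsilon$, we show that the optimal expected overhead of blind padding is
$$\Theta\Big(n^{2/3}\big(\log(1/\delta)/\varepsilon\big)^{1/3}\log(2/\varepsilon)\Big).$$
Without its last factor, the lower bound also holds for schemes that may read and rewrite records adaptively at unit cost. For $\delta=n^{-3}$, blind padding has $o(n)$ overhead exactly when $\varepsilon=\omega(\log^4 n/n)$, whereas the previous bound needs $\varepsilon=\omega(\log n/n^{1/3})$. With $n\cdot\mathrm{polylog}(n)$ messages, our scheme makes *any two* datasets $(1,1/\mathrm{poly}(n))$-indistinguishable.

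## 1 INTRODUCTION

Private telemetry and measurement systems need to group user records by a secret index, such as a URL. With two non-colluding servers there is a cheap way to do so. The first server, P1, turns the encrypted indices into encrypted pseudonyms and shuffles them. The second server, P2, decrypts the pseudonyms and groups equal ones. P2 never sees an index, but it learns the multiset of group sizes, known as the *anonymized histogram*. This can reveal an individual's input.

**Blind padding.** Bell, Gascón, Ghazi, Kumar, Manurangsi, Raykova, and Schoppmann [3] showed that P1 can make this leakage DP without decrypting anything. P1 inserts dummy records with fresh indices, and rerandomized zero-valued copies of real records. The result is a sparse histogram protocol with linear cost and central-model accuracy.

Write $L=\log(1/\delta)$ and $R=L/\varepsilon$. The padding of [3, Theorem 13] adds $\Theta(n^{2/3}R)$ messages, for $R=o(n^{1/3})$. A heuristic argument [3, Appendix C] suggests that a refinement saves a factor $L^{1/3}$. Bell et al. leave open whether their protocol is optimal, and what overhead a given leakage and privacy level require.

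**Our contributions.** We answer this question for blind padding, up to a constant factor.

**Theorem 1.** *There is a constant $\delta_0>0$ such that the following holds whenever $0<\varepsilon\le1$, $0<\delta\le\delta_0\varepsilon^2$, and $n\ge L^4/\varepsilon$. The optimal expected overhead of an $(\varepsilon,\delta)$-DP blind padding scheme for $n$ records, over a domain of size at least $n$, is*
$$\Theta\big(n^{2/3}R^{1/3}\log(2/\varepsilon)\big).$$

The upper bound (Theorem 4) replaces $R$ by its cube root, up to the logarithm. Even for constant $\varepsilon$, it improves on the heuristic estimate of [3]. The lower bound (Theorem 12) allows arbitrary correlations among all copies and dummies. We also obtain three further results.

- *Very small leakage at sublinear overhead.* For $\delta=n^{-3}$, blind padding achieves $o(n)$ overhead if and only if $\varepsilon=\omega(\log^4n/n)$ (Corollary 8).
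- *Hiding the entire dataset.* With $O(\varepsilon^{-1}n\log^4(n/\varepsilon\delta))$ expected extra messages, all datasets of size $n$ become pairwise $(\varepsilon,\delta)$-indistinguishable (Corollary 9). This includes $n$ equal indices versus $n$ distinct ones.
- *Inspecting a sample gains little.* Suppose the servers may adaptively select records and process them arbitrarily, paying one unit per selected record and per added message. In the regime of Theorem 1, they still pay $\Omega(n^{2/3}R^{1/3})$ (Theorem 11).

Our lower bounds concern protocols that reveal a padded equality pattern, as defined in Section 2.3. They do not apply to arbitrary two-server protocols. Our results are asymptotic, and we have not optimized constants.

**Related work.** Ghazi et al. [8] add dummies of each multiplicity in a protocol for reach and frequency. Blind duplication, and its combination with negative binomial noise and Poisson dummies, are due to Bell et al. [3]. Hiding a report among random ones is the idea behind the privacy blanket [2] and clones [6]. Ghazi et al. [9] use counts with more than Poisson variance in the shuffle model, and Feldman et al. [7] study the dummy overhead of masking batch counts.

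Later two-server work gives malicious security [4] and improved heavy-hitter detection [1]. Central mechanisms for anonymized histograms [14, 16] read the data. Frequency smoothing, as in Pancake [10], needs an estimate of its distribution. We know of no earlier lower bound for blind padding.

Our copy counts have the inverse-square tail familiar from the Luria–Delbrück distribution [13], and our dummies form a Cox process [5].

## 2 BACKGROUND & MODEL

### 2.1 Privacy

Two distributions are *$(\varepsilon,\delta)$-indistinguishable* if the probability of every event under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A mechanism $M$ is *$(\varepsilon,\delta)$-DP* if this holds for its outputs on any two datasets that differ in the content of one record. If $X,X'$ differ in at most $d$ records, then *group privacy* gives
$$\Pr[M(X')\in E]\le e^{\varepsilon d}\big(\Pr[M(X)\in E]+\delta/\varepsilon\big).\tag{1}$$
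We call $(\varepsilon,\delta)$ *admissible* if $0<\varepsilon\le1$ and $0<\delta\le\delta_0\varepsilon^2$, where $\delta_0$ is a sufficiently small absolute constant.

### 2.2 Probability

Logarithms are natural and $\mathbb N=\{0,1,\dots\}$. We identify a distribution with its mass function, write $\star$ for convolution, and write $\mathbf 1_a$ for the point mass at $a$. The distribution $\mathrm{NBin}(r,p)$ has mass $\binom{u+r-1}{u}(1-p)^rp^u$ at $u\in\mathbb N$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We use three standard facts.

**(F1)** If $Z$ is standard normal and $\phi$ is bounded and Lipschitz, then $\mathbb E[Z\phi(Z)]=\mathbb E[\phi'(Z)]$ [15].

**(F2)** Permute the entries of a fixed real vector uniformly, and sum them over disjoint sets of positions. The probability that all these sums exceed given thresholds is at most the product of the individual probabilities. The same holds for falling below thresholds [12]. Each sum obeys the variance and Chernoff bounds for sampling with replacement [11].

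**(F3)** If $Y$ is a sum of independent variables in $[0,b]$ and $\mathbb EY=m$, then $\mathbb EY^3\le m^3+3bm^2+b^2m\le(m+2b)^3$.

### 2.3 Setting & Threat Model

A dataset is $X\in D^n$ with $|D|\ge n$. A *class* is the set of records that share an index. An anonymized histogram $\mathcal H$ is a multiset of class sizes, and $\mathcal H_t$ counts the classes of size $t$. As in [3], the servers are semi-honest and do not collude, and P2 sees the anonymized histogram of the messages it receives.

**Definition 2 (Blind padding).** A *blind padding scheme* draws positive integers $z_1,\dots,z_n$ and a finite list of dummy sizes $d_1,d_2,\dots$, from a joint distribution that does not depend on $X$. It reveals the multiset consisting of all $d_j$ and, for each class $I$ of $X$, the *padded size* $\sum_{i\in I}z_i$. The *cost* of a draw is $\sum_i(z_i-1)+\sum_jd_j$, and the *overhead* is the expected cost.

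**Definition 3 (Editing).** An *editing scheme* is given the anonymized histogram of $X$ for free. It adaptively *touches* positions and learns their indices. It then deletes the touched records and adds any messages whose indices are fresh or among those it has read. It announces a *cost* that is at least the number of touched records plus added messages, and reveals this cost and the resulting anonymized histogram. Its overhead is the largest expected cost over all $X$.

A scheme is DP if what it reveals is DP. A blind scheme of overhead $m$ gives an equally private editing scheme of overhead $3m$. It touches the positions with $z_i>1$ and announces three times the blind cost, which is a function of the revealed histogram.

## 3 BASELINES

Without duplication, a record in a class of size $t$ is protected by about $R$ dummy classes of that size. Doing this for all $t\le T$ costs about $RT^2$ messages.

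The hybrid scheme of [3] protects classes larger than $T$ by duplication alone, giving each about $R$ or more extra copies. This costs about $nR/T$, and $T=n^{1/3}$ balances the two terms. Our scheme lowers the duplication cost to about $n/T$. It increases both terms by a factor $\log(2/\varepsilon)$, which turns out to be necessary.

## 4 TECHNICAL OVERVIEW

**Spreading at every scale.** Each record receives about $s$ copies with probability $1/(Ts)$, for every power of two $s\lesssim1/\varepsilon$. A class of size $Ts$ then has its padded size spread smoothly over a window of width about $s$. Adding a record changes the probability of landing in any window by about $1/s$.

**Dummies with a random intensity.** To hide a change of $1/s$, the number of dummies in a window needs standard deviation $\sqrt L/(\varepsilon s)$. A mean of $R/s$ is enough to support such fluctuations, but Poisson counts with this mean fluctuate too little. We therefore let the Poisson intensity be a smooth Gaussian field. Each scale has $T$ windows, each holding $R/s$ dummies of size $Ts$, for a cost of $RT^2$. The total per scale is $n/T+RT^2$, which is minimized at $T\approx(n/R)^{1/3}$.

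**Privacy.** Inserting one point into a Poisson process corresponds to differentiating its law with respect to the intensity. Gaussian integration by parts turns this derivative into a single normal variable, whose variance we bound. For classes larger than $T/\varepsilon$, rare *long jumps* in the number of copies make the need for dummies decay quickly.

**Lower bounds.** A scheme of cost much less than $n/T$ leaves most classes of size about $T$ unchanged. By group privacy, the sizes that these classes would have after $\Theta(R)$ substitutions must also be populated, which takes dummies. For blind schemes this argument applies at every scale, and the costs add up.

## 5 OUR PADDING SCHEME

### 5.1 The Scheme and Its Privacy

The scheme is given in Figure 1. It uses a large absolute integer constant $A$. The constants $C,c$ do not depend on $A$, while those in $O(\cdot)$ may.

> **Parameters:** Integers $S=2^\ell$, $\lambda\ge1$, and $T\ge\max(\lambda,\ell,2)$. Let $p=S/(S+1)$.
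>
> For $0\le j\le\ell$, let $\mathcal U_j$ be uniform on $\{0,\dots,2^j-1\}$ and let $\mathcal V_j=\mathcal U_j^{\star3}$. Let $\mathcal W(t)\propto(1+t/S)^{-5}$ on $\{0,\dots,A\lambda TS\}$. For $t\in\mathbb N$, define
> $$w_j(t)=\Big(1+\frac{t}{T2^j}\Big)^{-3},\qquad\sigma_j(t)=S\sqrt\lambda\,2^{-3j/2}w_j(t),$$
> $$\nu(t)=\lambda S\sum_{j=0}^\ell4^{-j}w_j(t)+\frac{\lambda}{t+1}\,\mathbb 1[t\le A\lambda TS].$$
>
> **Copies.** Independently for each record:
>
> 1. Choose *level* $j\in\{1,\dots,\ell\}$ with probability $1/(T2^j)$, and level $0$ otherwise. Draw a *short jump* from $\mathcal V_j$.
> 2. Draw $\mathrm{Poi}(1/(TS))$ independent *long jumps* from $\mathcal V_\ell\star\mathcal W\star\mathrm{NBin}(2,p)$.
> 3. Set $z_i$ to one plus the sum of all these jumps.
>
> **Dummies.**
>
> 4. Draw independent standard normals $g_j(t)$, and set $\xi=\sum_{j=0}^\ell\mathcal U_j\star(\sigma_jg_j)$.
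> 5. Set $\mu(t)=A\nu(t)+\max\{0,A\nu(t)+\xi(t)\}$.
> 6. For $1\le t\le t_{\max}:=A^3\lambda^2TS$, independently add $\mathrm{Poi}(\mu(t))$ dummy classes of size $t$.

**Figure 1: Our blind padding scheme.**

**Theorem 4.** *For every $n$ and every admissible $(\varepsilon,\delta)$, the parameters in Figure 1 can be chosen so that the scheme is $(\varepsilon,\delta)$-DP with overhead*
$$O\big((n^{2/3}R^{1/3}+RL^2)\log(2/\varepsilon)\big).$$
*If $n\ge L^4/\varepsilon$, the first term dominates.*

The field $\xi$ can be computed with sliding sums. Sampling therefore takes $O(n+\ell\,t_{\max})$ expected arithmetic operations and draws from standard distributions.

Let $\mathcal D_k$ be the law of the padded size of a class with $k\ge0$ records, and write $x=k/(TS)$. The following norm measures how well $\xi$ hides a function $f:\mathbb N\to\mathbb R$:
$$\|f\|_*=\inf\Big\{\sum_{j=0}^\ell2^{3j/2}\|Q_j/w_j\|_2\ :\ f=\sum_{j=0}^\ell\mathcal U_j\star Q_j,\quad Q_j:\mathbb N\to\mathbb R\Big\}.$$
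It satisfies the triangle inequality, including for countable sums.

The first lemma splits the effect of one record into a small multiplicative part and a part that $\xi$ can hide.

**Lemma 5 (Decomposition).** *There is an absolute constant $c_1>0$ such that, for every $k\ge0$, we can write $\mathcal D_{k+1}-\mathcal D_k=\bar f+f$ with $|\bar f|\le(C/S)\mathcal D_k$ pointwise and*
$$\|f\|_1+S\Big|\sum_tf(t)\Big|+\|f\|_*\le Ce^{-c_1x}.$$

The second lemma ensures that there are enough dummies that could pass for the real class.

**Lemma 6 (Cover).** *If $x\le\lambda/c_1$, there is a function $0\le P\le\mathcal D_k$ of total mass $\beta\ge c(1+x)^{-12}$ such that $P\le C\beta\nu/\lambda$ pointwise.*

**Lemma 7 (Privacy for one class).** *Let $S$ exceed a suitable absolute constant. For every $k\ge0$, the dummies together with a padded class of $k$ records are $(C/S,Ce^{-\lambda})$-indistinguishable, as a multiset of positive sizes, from the dummies together with a padded class of $k+1$ records.*

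These lemmas and Theorem 4 are proved in Appendix A.

### 5.2 Consequences

Figure 1 can replace SampleDummies in the protocol of [3]. P1 produces copies by rerandomization and gives every added message the value zero, so the output histogram is unaffected. The security and privacy proofs in [3] use only two properties of the padding: its coins are independent of the data and of the other noise, and the resulting anonymized histogram is DP. In the following corollaries, $(\varepsilon,\delta)$ is the budget for this leakage alone.

**Corollary 8.** *Let $\delta=n^{-3}$ and $0<\varepsilon=\varepsilon(n)\le1$. There are $(\varepsilon,\delta)$-DP blind schemes with overhead $o(n)$ if and only if $\varepsilon n/\log^4n\to\infty$.*

*Proof.* If the ratio diverges, Theorem 1 applies and bounds the overhead by $O(n(\log^4n/(\varepsilon n))^{1/3})=o(n)$. Otherwise $\varepsilon\le\varepsilon':=B\log^4n/n$ for some constant $B\ge81$ and infinitely many $n$. The scheme is then $(\varepsilon',\delta)$-DP, and Theorem 1 gives overhead $\Omega(n/B^{1/3})$. □

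**Corollary 9.** *For $0<\varepsilon\le1$ and $0<\delta\le1/2$, there is a blind scheme with overhead $O(\varepsilon^{-1}n\log^4(n/\varepsilon\delta))$ whose outputs on any two datasets of size $n$ are $(\varepsilon,\delta)$-indistinguishable.*

*Proof.* Apply Theorem 4 with $\varepsilon'=\varepsilon/n$ and $\delta'=\delta_0\delta\varepsilon'^2$, and then apply (1) with $d=n$. □

## 6 LOWER BOUNDS

We first note that Corollary 9 is optimal in $n$ up to logarithmic factors, and that sublinear overhead needs $\delta>0$. The harmonic-sum argument is folklore.

**Proposition 10.** *If the outputs of a blind scheme on all pairs of datasets are $(\varepsilon,\delta)$-indistinguishable for some finite $\varepsilon$, its overhead is at least $(1-\delta)n\log n-2n$. In particular, pure DP requires overhead $n\log n-2n$.*

*Proof.* For each $j\le n$, some dataset has $j$ classes of size at least $\lfloor n/j\rfloor$. On that dataset, the $j$th largest output size is surely at least $\lfloor n/j\rfloor$. On every other dataset, this holds with probability at least $1-\delta$. Now sum over $j$. □

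The next two theorems are proved in Appendix B. Theorems 4 and 12 together give Theorem 1.

**Theorem 11.** *Let $(\varepsilon,\delta)$ be admissible and $n\ge L^4/\varepsilon$. Every $(\varepsilon,\delta)$-DP editing scheme has overhead $\Omega(n^{2/3}R^{1/3})$.*

**Theorem 12.** *Let $(\varepsilon,\delta)$ be admissible and $n\ge L^4/\varepsilon$. Every $(\varepsilon,\delta)$-DP blind padding scheme has overhead $\Omega(n^{2/3}R^{1/3}\log(2/\varepsilon))$.*

## 7 CONCLUSIONS AND OPEN QUESTIONS

We determined the optimal overhead of blind padding for admissible $(\varepsilon,\delta)$ and $n\ge L^4/\varepsilon$. The exponent $2/3$ of Bell et al. is optimal, while their dependence on $\log(1/\delta)/\varepsilon$ can be reduced to nearly its cube root.

The optimum for $n<L^4/\varepsilon$ remains open, as does the factor $\log(2/\varepsilon)$ between our bounds for editing schemes. Our lower bounds also do not cover protocols that first run another computation on all records, such as the heavy-hitter variant in [3, Appendix E]. Finally, finding the input sizes at which our scheme saves messages in practice would require numerical tuning.

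## A MISSING PROOFS FROM SECTION 5

We begin with some estimates. For a record of level $j$, one plus its short jump is at most $3\cdot2^j$. Averaged over levels, this quantity has mean at most $1+1.5\ell/T\le3$. Each of the three components of a long jump has third moment at most $CS^3$. Hence $\mathbb Ez_i-1\le C\ell/T$, and $\mathcal D_k$ has mean at most $Ck$.

For $t-2^j<u\le t$ we have $w_j(u)\le8w_j(t)$. Therefore
$$\operatorname{Var}\xi(t)\le64S^2\lambda\sum_j16^{-j}w_j(t)^2\le64\,\nu(t)^2/\lambda.\tag{2}$$

### A.1 Proof of Lemma 5

**Step 1: one jump.** Let $a\in\mathbb N$. The function $\mathbf 1_a\star\mathcal U_j^{\star2}$ has $\ell_2$-norm at most $2^{-j/2}$. The function
$$(\mathbf 1_{a+1}-\mathbf 1_a)\star\mathcal U_j^{\star2}=2^{-j}(\mathbf 1_{a+2^j}-\mathbf 1_a)\star\mathcal U_j$$
has $\ell_2$-norm $\sqrt2\cdot2^{-3j/2}$. Both vanish beyond $a+2^{j+1}$. Taking them as $Q_j$, and telescoping in the second case, gives
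$$\|\mathbf 1_a\star\mathcal V_j\|_*\le C2^j\Big(1+\frac a{T2^j}\Big)^3,\tag{3}$$
$$\|(\mathbf 1_{a+d}-\mathbf 1_a)\star\mathcal V_j\|_*\le Cd\Big(1+\frac{a+d}{T2^j}\Big)^3.\tag{4}$$

**Step 2: short jumps.** Let $B$ be $k$ plus the short jumps of $k$ records, and let $\mathcal B_k$ be its law. Let $J$ be the highest level among these records, with $J=0$ if $k=0$. Put $\Gamma=1+B/(T2^J)$ and $y_j=k/(T2^j)$.

Given $J\le j$, the $k$ contributions to $B$ are independent, are at most $3\cdot2^j$, and have mean at most $6$. For $j<\ell$, we have $\Pr[J\le j]\le e^{-y_j/2}$. By (F3),
$$\mathbb E(\Gamma-1)^3\le C\sum_{j=0}^\ell\Pr[J\le j]\,(y_j^3+T^{-3})\le C\Big(\sum_{j<\ell}y_j^3e^{-y_j/2}+x^3+1\Big).$$
The last sum is bounded by a constant because $y_{j+1}=y_j/2$. Thus $\mathbb E\Gamma^3\le C(1+x)^3$.

Condition on all levels and on all short jumps except one of level $J$. Then $B$ has law $\mathbf 1_a\star\mathcal V_J$ for some $a\le B$. This also holds for $k=0$, since $\mathcal V_0=\mathbf 1_0$. Averaging (3) bounds $\|\mathcal B_k\|_*$ by $CS\,\mathbb E\Gamma^3$.

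Now add a record of level $i$, and condition on all levels. If $i\le J$, also condition on its jump and apply (4) with $j=J$ and $d\le3\cdot2^i$. If $i>J$, apply (3) to the old law at level $J$ and to the new law at level $i$. In both cases the difference of the two laws has norm at most $C2^i$ times the conditional mean of $\Gamma^3$. The level $i$ is independent of $\Gamma$, and $\mathbb E2^i\le1+\ell/T\le2$. We conclude that
$$\|\mathcal B_k\|_*\le CS(1+x)^3,\qquad\|\mathcal B_{k+1}-\mathcal B_k\|_*\le C(1+x)^3.\tag{5}$$

**Step 3: long jumps.** Let $\pi_y=\mathrm{Poi}(y)$ and $b_r=\mathrm{NBin}(r,p)$, with $b_0=\mathbf 1_0$. Put $x'=x+1/(TS)$, and let $d$ be one plus the short jump of the new record. Define
$$q(m,u)=\pi_x(m)\,b_{2m}(u),\qquad q'(m,u)=\pi_{x'}(m)\,\mathbb E\,b_{2m}(u-d),$$
$$\mathcal K_{m,u}=\mathbf 1_u\star(\mathcal V_\ell\star\mathcal W)^{\star m}\star\mathcal B_k.$$
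Conditioning on the number $m$ of long jumps shows that
$$\mathcal D_k=\sum_{m,u}q(m,u)\mathcal K_{m,u},\qquad\mathcal D_{k+1}=\sum_{m,u}q'(m,u)\mathcal K_{m,u}.$$

For $r\ge2$ and $u\ge d$,
$$\frac{b_r(u-d)}{b_r(u)}=p^{-d}\prod_{i=1}^{r-1}\Big(1-\frac d{u+i}\Big)\in\Big[1-\frac{d(r-1)}{u+1},\ p^{-d}\Big].$$
For $u<d$ the ratio is zero, which also lies in this interval. Since $d\le3S$, we have $p^{-d}\le1+Cd/S$. We also have the identity
$$\frac{r-1}{u+1}\,b_r(u)=\frac1S\,b_{r-1}(u+1).\tag{6}$$
Finally, $\frac{\partial}{\partial y}\pi_y(m)=\pi_y(m-1)-\pi_y(m)$, and $\pi_y\le e\,\pi_{x'}$ for $y\in[x,x']$. Combining these facts with $\mathbb Ed\le3$ gives, for $m\ge1$,
$$|q'-q|(m,u)\le\frac CS\,\psi(m,u),\tag{7}$$
where
$$\psi(m,u)=\big(\pi_{x'}(m-1)+\pi_{x'}(m)\big)\big(b_{2m}(u)+b_{2m-1}(u+1)\big).$$

**Step 4: the decomposition.** Call a pair $(m,u)$ with $m\ge1$ *good* if $x/2\le m\le2x$ and $u\ge mS/4$, and *bad* otherwise. Split $\sum(q'-q)\mathcal K_{m,u}$ into three parts: $\bar f$ over good pairs, $f_1$ over bad pairs, and $f_0$ over $m=0$. Set $f=f_0+f_1$.

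On good pairs, $\pi_{x'}(m-1)\le2\pi_{x'}(m)$ and $\pi_{x'}(m)\le e^2\pi_x(m)$. By (6), also $b_{2m-1}(u+1)\le8b_{2m}(u)$. Hence $\psi\le Cq$ there, and $|\bar f|\le(C/S)\mathcal D_k$.

The bad pairs have total $\psi$-mass at most $Ce^{-cx}$. For $m\notin[x/2,2x]$ this is a Poisson tail bound. For the others, a variable $G\sim b_1$ satisfies $\mathbb Ee^{-G/S}\le0.62$. So a sum of at least $m$ independent such variables is at most $mS/4+1$ with probability at most $e\cdot0.8^m$.

By (7), it follows that $\|f_1\|_1\le Ce^{-cx}/S$. For $m\ge1$, (3) at level $\ell$ and (F3) give
$$\|\mathcal K_{m,u}\|_*\le CS(1+x+m+u/S)^3.$$
Poisson and geometric moment bounds give $\sum\psi(m,u)(1+x+m+u/S)^6\le C(1+x)^6$. By (7) and Cauchy–Schwarz, $\|f_1\|_*\le C(1+x)^3e^{-cx}$.

The remaining part is
$$f_0=(e^{-x'}-e^{-x})\mathcal B_k+e^{-x'}(\mathcal B_{k+1}-\mathcal B_k).$$
It satisfies $\|f_0\|_1\le2e^{-x}$ and $|\sum_tf_0(t)|\le e^{-x}/S$. By (5), $\|f_0\|_*\le C(1+x)^3e^{-x}$. Absorbing the polynomial factors into the exponentials proves the lemma. □

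### A.2 Proof of Lemma 6

Let $Y\sim\mathcal D_k$, and let $J$ be as above.

**Case $x\le1$.** Let $j$ be the largest level with $T2^j\le k$, or $0$ if there is none. Then $k\le2T2^j$ and $\Pr[J\ge j]\ge1-1/e$. Set
$$P(t)=\Pr[Y=t,\ J\ge j]\cdot\mathbb 1[t\le CT2^j].$$
By Markov's inequality, $\beta\ge1/2$ for a suitable $C$. Given the levels, $Y$ contains an independent summand from $\mathcal V_J$, so $P\le2^{-j}$. On the support of $P$, we have $\nu\ge c\lambda S4^{-j}\ge c\lambda2^{-j}$, as required.

**Case $1<x\le\lambda/c_1$.** Put $W=\min(\lceil x^3\rceil S,k)$, so that $S\le W\le A\lambda TS$. Let $h=\mathcal W(W)\ge cS^4/W^5$.

If there is a long jump, let $Y'$ be $Y$ minus the $\mathcal W$-component of the first one. Let $E$ be the event that there is a long jump and $Y'\le Ck$. For a suitable $C$, we have $\Pr[E]\ge1/2$. Set
$$P(t)=h\cdot\Pr[E,\ t-W<Y'\le t].$$
Since $\mathcal W$ is decreasing, $P\le\mathcal D_k$. Moreover, $\beta\ge hW/2\ge cx^{-12}$ and $P\le h\le2\beta/W$.

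The support of $P$ lies in $[0,Ck]$, which is contained in $[0,A\lambda TS]$ for large $A$. On this range, the level-$\ell$ term and the last term of $\nu$ give
$$\nu\ge c\lambda\max\{1/(Sx^3),\,1/k\}\ge c\lambda/W.\qquad\square$$

### A.3 Proof of Lemma 7

We use the following criterion. If $\gamma\le1/2$ and two distributions satisfy $|\mathcal O'-\mathcal O|\le\gamma\mathcal O+r$ pointwise, where $r\ge0$ has total mass $\eta$, then they are $(2\gamma,2\eta)$-indistinguishable.

For $x>\lambda/c_1$, Lemma 5 shows that the criterion holds for $\mathcal D_k$ and $\mathcal D_{k+1}$ themselves. Adding independent dummies is post-processing. So assume $x\le\lambda/c_1$.

**Step 1: removing the truncation.** A class with at most $k+1$ records has at most $C\lambda$ long jumps, except with probability $e^{-\lambda}$. Its padded size $Y''$ without the $\mathcal W$-components satisfies $\mathbb Ee^{Y''/(4S)}\le e^{C(k+1)/S}$. Hence $Y''\le C\lambda TS$, except with probability $e^{-\lambda}$. For large $A$, its padded size thus exceeds $t_{\max}$ with probability at most $2e^{-\lambda}$.

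We may therefore analyze the variant that adds dummies of every size $t\in\mathbb N$ and also displays classes of size zero. Deleting all sizes outside $[1,t_{\max}]$ recovers the actual output, up to total variation distance $2e^{-\lambda}$. The variant has finitely many dummies almost surely, by (2) and $\sum_t\nu(t)<\infty$.

Given the normals $g$, the probability that the dummies form the multiset $\mathcal H$ is
$$\rho(\mathcal H)=\prod_te^{-\mu(t)}\mu(t)^{\mathcal H_t}/\mathcal H_t!.$$
Write $\mathcal H-t$ for $\mathcal H$ with one copy of $t$ removed. Then $\rho(\mathcal H-t)=\rho(\mathcal H)\mathcal H_t/\mu(t)$, understood as zero if $\mathcal H_t=0$. The output law with $k$ records is
$$\mathcal O_k(\mathcal H)=\sum_t\mathcal D_k(t)\,\mathbb E\rho(\mathcal H-t)=\mathbb E[\Phi\,\rho(\mathcal H)],\qquad\Phi=\sum_t\frac{\mathcal D_k(t)\mathcal H_t}{\mu(t)}.$$
With $f$ from Lemma 5,
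$$|\mathcal O_{k+1}-\mathcal O_k|(\mathcal H)\le\frac CS\,\mathcal O_k(\mathcal H)+\Big|\sum_tf(t)\,\mathbb E\rho(\mathcal H-t)\Big|.\tag{8}$$
If $f=0$ we are done, so assume $f\ne0$.

**Step 2: integration by parts.** By Lemma 5, we can write $f=\sum_j\mathcal U_j\star Q_j$ so that the vector $v=(Q_j(t)/\sigma_j(t))_{j,t}$ has norm
$$\kappa:=\|v\|_2\le\frac{Ce^{-c_1x}}{S\sqrt\lambda}.$$
The variable $Z=\langle g,v\rangle/\kappa$ is standard normal. We have $\xi=Zf/\kappa+\xi'$, with $\xi'$ independent of $Z$.

Let $\chi_t$ indicate the event $A\nu(t)+\xi(t)>0$. By (2), $\Pr[\chi_t=0]\le e^{-A^2\lambda/128}\le e^{-\lambda}$.

Note that $\partial\rho(\mathcal H)/\partial\mu(t)=\rho(\mathcal H-t)-\rho(\mathcal H)$. Since $\|f\|_1<\infty$, for fixed $\xi'$ the quantity $\rho(\mathcal H)$ is a bounded Lipschitz function of $Z$. So (F1) gives
$$\kappa\,\mathbb E[Z\rho(\mathcal H)]=\mathbb E\sum_tf(t)\chi_t\big(\rho(\mathcal H-t)-\rho(\mathcal H)\big).$$
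Put $\Psi=\sum_tf(t)+\kappa Z$. Replacing each $\chi_t$ by $1$ yields
$$\sum_tf(t)\,\mathbb E\rho(\mathcal H-t)=\mathbb E[\Psi\rho(\mathcal H)]+r_1(\mathcal H),\tag{9}$$
where $\sum_{\mathcal H}|r_1(\mathcal H)|\le2\|f\|_1e^{-\lambda}\le Ce^{-\lambda}$.

**Step 3: comparing $\Psi$ with $\Phi$.** Draw $g$ and then $\mathcal H\sim\rho$, and take $P$ and $\beta$ from Lemma 6. Then $\Phi\ge\Phi_P:=\sum_tP(t)\mathcal H_t/\mu(t)$.

Given $g$, the variable $\Phi_P$ is a nonnegative combination of independent Poisson variables. Its mean is $\beta$. Since $\mu\ge A\nu$, its variance is
$$\tau=\sum_tP(t)^2/\mu(t)\le C\beta^2/(A\lambda).$$
The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\mathbb E[e^{-s\Phi_P}\mid g]\le e^{-s\beta+s^2\tau/2}$ for $s\ge0$. For large $A$, it follows that
$$\Pr[\Phi<\beta/2\mid g]\le e^{-\beta^2/(8\tau)}\le e^{-2\lambda}.$$

Let $F$ be the event that $\Phi<\beta/2$ or $|Z|>2\sqrt\lambda$. Then $\Pr[F]\le3e^{-2\lambda}$. Outside $F$, the bound $\beta\ge c(1+x)^{-12}$ gives
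$$|\Psi|\le Ce^{-c_1x}/S\le(C/S)\Phi.$$
Hence $|\mathbb E[\Psi\rho(\mathcal H)]|\le(C/S)\mathcal O_k(\mathcal H)+r_2(\mathcal H)$, where $r_2$ has total mass
$$\mathbb E[|\Psi|\mathbb 1_F]\le(\mathbb E\Psi^2\cdot\Pr[F])^{1/2}\le Ce^{-\lambda}.$$
Together with (8) and (9), this establishes the criterion. □

### A.4 Proof of Theorem 4

A substitution removes a record from one class and adds a record to another. In each step, the padded sizes of all other classes are independent of the affected class and of the dummies. Applying Lemma 7 twice shows that the scheme is $(C/S,Ce^{-\lambda})$-DP. We can therefore choose $S=\Theta(1/\varepsilon)$ and $\lambda=L+O(1)$. Admissibility gives $\ell=O(\log(2/\varepsilon))=O(L)$.

The copies cost $O(n\ell/T)$ in expectation. By (2), $\mathbb E\mu(t)\le(2A+8)\nu(t)$. Since $\sum_tt\,w_j(t)\le C(T2^j)^2$ and $\lambda\le T$, the dummies cost
$$O(\ell\lambda ST^2+\lambda^2TS)=O(\ell RT^2).$$
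Taking $T=\max(\lambda,\ell,2,\lceil(n/R)^{1/3}\rceil)$ gives the stated bound. If $n\ge L^4/\varepsilon=RL^3$, then $RL^2\le n^{2/3}R^{1/3}$. □

## B MISSING PROOFS FROM SECTION 6

Let $\Lambda=\lfloor R/4\rfloor\ge R/5$, and let $T$ now be the largest power of two with $\Lambda T^3\le n$. Then
$$\Lambda T^3>n/8,\qquad T\ge L/2,\qquad n/T=\Theta(n^{2/3}R^{1/3}).$$
By taking $\delta_0$ small, we may assume that $L$ and $T$ exceed any fixed constant.

All datasets below are placed in uniformly random order. Suppose $X$ and $X'$ differ in at most $\Lambda$ records before reordering. Using the same permutation for both, (1) and $\delta/\varepsilon\le\sqrt\delta$ give
$$\Pr_X[E]\le\sqrt\delta\quad\Longrightarrow\quad\Pr_{X'}[E]\le2\delta^{1/4}\le1/10\tag{10}$$
for every event $E$ determined by what the scheme reveals.

### B.1 Proof of Theorem 11

Suppose the overhead is at most $\eta n/T$ for a small constant $\eta$, and put $M=8\eta n/T$. Let $X$ have $\Lambda$ *small* classes of size $2j$ for each $j\in\{T+1,\dots,2T\}$. These hold at most $4\Lambda T^2\le n/4$ records. The remaining records form one large class.

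Obtain $X_j$ from $X$ by moving one record from the large class into each class of size $2j$. Let $E_j$ be the event that the cost is at most $M$ and $\mathcal H_{2j+1}<\Lambda/2$.

On input $X_j$, the event $E_j$ requires that at least $\Lambda/2$ of the first $\lfloor M\rfloor$ touches hit classes of size $2j+1$. Given the past, the untouched records are in uniformly random order. So each of these touches is a hit with conditional probability at most $10\Lambda T/n$. For small $\eta$, a union bound gives
$$\Pr_{X_j}[E_j]\le(20eTM/n)^{\Lambda/2}=(160e\eta)^{\Lambda/2}\le e^{-3\Lambda}\le\sqrt\delta.$$

By (10) and Markov's inequality, on input $X$ the cost is at most $M$ and $\mathcal H_{2j+1}\ge\Lambda/2$ with probability at least $3/4$. Count the output classes with odd size in $[2T+3,4T+1]$, counting zero when the cost exceeds $M$. This count has expectation at least $3\Lambda T/8$.

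When the cost is at most $M$, the large class remains too large to be counted. Untouched small classes have even size. The first $\lfloor M\rfloor$ touches hit at most $M\cdot8\Lambda T^2/n=64\eta\Lambda T$ small classes in expectation.

So at least $\Lambda T/4$ counted classes have fresh indices in expectation, and each costs at least $2T$. The overhead is therefore at least $\Lambda T^2/2>n/(16T)$, a contradiction for small $\eta$. □

### B.2 Proof of Theorem 12

For $\varepsilon>1/64$, the claim follows from Theorem 11. Otherwise, consider the *scales* $s=1,2,4,\dots$ up to $1/(64\varepsilon)$. Their number $\ell$ is $\Theta(\log(2/\varepsilon))$, and $\ell\le L\le2T$.

We fix a small constant $\theta$, and then take $\eta$ and $\delta_0$ small in terms of $\theta$. Suppose the overhead is $m\le\eta\ell n/T$, so that $m\le2\eta n$.

**Step 1: choosing a scale.** Call the numbers $z_i$ and $d_j$ in a draw its *pieces*. For a scale $s$, put
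$$K=sT,\qquad\varphi(t)=\min\{(t-1)/s,\,1\}^2.$$
Let $W$ be the sum of $\varphi$ over all pieces, and let $N$ be the number of pieces in $[K,4K)$.

A piece $t$ contributes at least $t-1$ to the cost. Summed over all scales, it contributes at most $4(t-1)$ to $sW$ and at most $4(t-1)$ to $KN$. So some scale satisfies $s\,\mathbb EW+K\,\mathbb EN\le8m/\ell$. Fix such a scale, and set
$$a=\lfloor\Lambda/(8s)\rfloor,\qquad r=\lfloor\theta n/K\rfloor.$$
Then $a\ge L$ and $a\le n/(KT^2)$. As $T$ is large, $r\ge\theta n/(2K)$ and $a\le r/16$. Using $n<8\Lambda T^3$ and $\Lambda\le16as$, we obtain
$$m\le\frac{4\eta}{\theta}\,rK,\qquad\mathbb EW\le\frac{16\eta}{\theta}\,r,\qquad\mathbb EN\le1024\,\eta\,aT.\tag{11}$$

**Step 2: the datasets and the test.** For $K\le k\le3K$, let $X_k$ have $a$ *probe* classes of size $k$ and $r$ *reference* classes of size $4K$. The remaining records, at least $n/2$ of them, are singletons. Before reordering, $X_k$ and $X_{k+8s}$ can be taken to differ in $8sa\le\Lambda$ records.

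The reference classes show how much the padding has stretched all sizes. The singletons certify that it has not spread them much. Let $\zeta$ be the median of the output sizes that are at least $4K$. Let $E_k$ be the event that all of the following hold:

- (a) The cost, which equals $\sum_tt\mathcal H_t-n$, is at most $rK/8$.
- (b) $\sum_t\varphi(t)\mathcal H_t\le2r$.
- (c) Fewer than $a/2$ output classes have size within $2s$ of $\zeta k/(4K)$.

**Step 3: tame draws.** Call a draw *tame* if its cost is at most $rK/8$ and $\sum_i\varphi(z_i)\le8r$. Fix a tame draw, so that only the order of the records is random. Put
$$b=\frac1n\sum_i\min(z_i-1,s).$$
The cost bound gives $b\le\theta/8$.

Consider a class of size $u\le4K$. It contains a position with $z_i-1>s$ with probability at most $8ru/n\le32\theta$. By (F2), its sum of $\min(z_i-1,s)$ has mean $ub$ and variance at most $32\theta s^2$. Call the class *centered* if its padded size is within $s$ of $u(1+b)$. By Chebyshev's inequality, it is centered except with probability $64\theta$.

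Among $v$ such classes, (F2) bounds the probability that at least $v/16$ are too large by $2^v(64\theta)^{v/16}\le e^{-v}$. The same bound holds for being too small. Hence, except with probability $4e^{-a}\le4\delta$, at least $7/8$ of the probes and $7/8$ of the references are centered.

At most $a+(rK/8)/(4K-1)\le r/8$ output classes other than references have size at least $4K$. So when $7/8$ of the references are centered, $|\zeta-4K(1+b)|\le s$. This implies
$$|\zeta k/(4K)-k(1+b)|\le s\qquad\text{for all }k\le3K.\tag{12}$$

**Step 4: $E_k$ is unlikely on $X_k$.** For a tame draw, Step 3 shows that (c) fails except with probability $4\delta$.

For any other draw, either (a) fails or $\sum_i\varphi(z_i)>8r$. In the latter case, the singletons contribute more than $4r$ in expectation to the sum in (b). By the Chernoff bound in (F2), (b) then holds with probability at most $e^{-r/2}\le\delta$.

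Thus $\Pr_{X_k}[E_k]\le4\delta\le\sqrt\delta$. By (10), for $K\le k\le2K$,
$$\Pr_{X_{k+8s}}[E_k]\le1/10.\tag{13}$$

**Step 5: some $E_k$ is likely on $X_{k+8s}$.** Let $k$ range over the $T/8$ values $K+8s,K+16s,\dots,2K$. For a draw of cost at most $rK/8$, define $b$ as in Step 3. The intervals
$$I_k=[k(1+b)-3s,\ k(1+b)+3s]$$
are then disjoint and contained in $[K,4K)$.

By (11), averaging over $k$, and Markov's inequality, there is a fixed $k$ for which the following three conditions hold together with probability at least $3/4$:

- the cost is at most $rK/8$;
- $W\le r/2$;
- at most $a/4$ pieces lie in $I_k$.

Such a draw is tame. On input $X_{k+8s}$, it satisfies (a). It also satisfies (b), because the sum in (b) is at most $W+a+r\le2r$.

Except with probability $4\delta$, (12) holds and $7/8$ of the probes are centered. The interval in (c) is then contained in $I_k$. References and centered probes lie above $I_k$, and the size of every singleton or dummy class is a piece. So at most $a/8+a/4<a/2$ output classes lie in $I_k$, and (c) holds.

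Therefore $\Pr_{X_{k+8s}}[E_k]\ge3/4-4\delta$, contradicting (13). Hence $m>\eta\ell n/T=\Omega(n^{2/3}R^{1/3}\log(2/\varepsilon))$. □
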